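\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defn}[1]{\textbf{\textit{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Enc}{\operatorname{Enc}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Massively Parallel Triangle Counting in $O(1)$ Rounds and\\ $O(m\alpha^{1-\eps})$ Total Space for Polynomial Arboricity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic $O(1)$ round algorithm for exact triangle counting whose total space is polynomially smaller than $m\alpha$ whenever the arboricity $\alpha$ is at least a fixed power of $n$. Here the graph has $n$ vertices and $m$ edges. Liu and Seshadhri~\cite{LS24} count and list triangles in $O(1/\delta)$ rounds with $O(n^\delta)$ space per machine and $O(m\alpha)$ total space. We show that for every constant $\gamma>0$ there is an $\eps>0$ such that, if $\alpha\ge n^\gamma$, counting needs only $O(m\alpha^{1-\eps})$ total space. The bounds on rounds and space per machine are the same up to constant factors, and $\eps$ does not depend on $\delta$. Under the same assumption on $\alpha$, with an $\eps$ that also depends on $\delta$, we list all $T$ triangles in $O(1)$ rounds and $O(m\alpha^{1-\eps}+T)$ total space. The exponent $\eps$ is very small in both results.
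\end{abstract}

\section{Introduction}

We consider exact triangle counting and listing in the Massively Parallel Computation (MPC) model. The input is a simple undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, and a triangle is a set of three pairwise adjacent vertices. We write $T$ for the number of triangles. This number is a basic statistic in network analysis, and listing the triangles is the simplest cyclic join.

The MPC model~\cite{KSV10,GSZ11,BKS13} describes a cluster of machines, each with space $S$, that exchange data in rounds. We work in its most restrictive common setting, where $S=O(n^\delta)$ for an arbitrarily small constant $\delta>0$. Once the number of rounds is constant, the remaining resource is the total space, which also bounds the total communication.

For graphs of arboricity $\alpha$, the benchmark is the $O(m\alpha)$ time algorithm of Chiba and Nishizeki~\cite{CN85}. Biswas et al.~\cite{BELMR20} obtained $O(m\alpha)$ total space in $O(\log\log n)$ rounds, and Liu and Seshadhri~\cite{LS24} obtained it in $O(1/\delta)$ rounds. Other methods beat $m\alpha$ when $\alpha$ is large enough. Partitioning the vertices~\cite{SV11} uses total space about $m^{3/2}/\sqrt S$, which helps when $\alpha>\sqrt{m/S}$. The sequential bound $m^{2\omega/(\omega+1)+o(1)}$ of~\cite{AYZ97}, where $\omega$ is the matrix multiplication exponent, can help only when $\alpha>m^{1/3}$.

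Sequential listing in $O(m\alpha)$ time is essentially optimal under the 3SUM hypothesis~\cite{KPP16}, but Alman and Vassilevska Williams~\cite{AV26} recently refuted that hypothesis. Their algorithm and its extension by Alman, Nogler and Vassilevska Williams~\cite{ANV27} compute selected inner products among $N$ vectors after slightly subquadratic preprocessing. Bringmann and Gorbachev~\cite{BG26} list triangles in $\widetilde O(m^{1.49999}+T)$ time. These bounds are far above $m\alpha$ when $\alpha$ is a small power of $n$. For graphs whose maximum degree is such a power, Pant and Williams~\cite{PW26} save a factor close to the word size in sequential time. We know of no published MPC algorithm that saves a polynomial factor over $m\alpha$ for every polynomial $\alpha$.

In this paper, we give such an algorithm. Fix constants $\gamma,\delta>0$, and suppose that $\alpha\ge n^\gamma$ and $S=O(n^\delta)$.
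\begin{itemize}
\item We count triangles exactly in $O(1/\delta)$ rounds and $O(m\alpha/n^{\eps})$ total space, where $\eps>0$ and the constant in the round bound depend only on $\gamma$ (Theorem~\ref{thm:count}).
\item We list all triangles in $O(1)$ rounds and $O(m\alpha/n^{\eps}+T)$ total space, where $\eps>0$ and the number of rounds depend on $\gamma$ and $\delta$ (Theorem~\ref{thm:list}). The term $T$ is needed to hold the output.
\end{itemize}
Since $\alpha\le n$, we have $m\alpha/n^\eps\le m\alpha^{1-\eps}$. Both algorithms are deterministic, and neither needs to know $\alpha$. They give no improvement when $\alpha=n^{o(1)}$, and their constants rule out practical use.

Our main tool is an encoding under which all pairs of vertices share one table of products that is only slightly larger than the input. The plan of combining shared products with a small correction for each query comes from~\cite{AV26}. Our encoding is read along lines, as in the local decoding of Reed--Muller codes~\cite{BF90}. It is related in spirit to high-rate information retrieval and amortized local decoding~\cite{FIKW22,BZ25}. Its analysis uses modulus amplification~\cite{BT94} and the fact that few monomials have atypical degree, as in~\cite{CLP17,AW17}. We also use rectangular matrix multiplication~\cite{LR83}.

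\section{Preliminaries}

We first fix the graph parameter and the model.

\begin{definition}[Arboricity]
The \defn{arboricity} $\alpha$ of $G$ is the least integer such that $E$ is a union of $\alpha$ forests.
\end{definition}

\begin{definition}[MPC Model]
The input is spread arbitrarily over machines that each hold $S$ words of $O(\log n)$ bits. In a \defn{round}, each machine computes within its own space, with no limit on time, and then sends and receives at most $S$ words. The \defn{total space} is $S$ times the number of machines used.
\end{definition}

Throughout, $V=\{0,\dots,n-1\}$, there are no isolated vertices, and $\deg(v)$ is the degree of $v$ in $G$. We take $\gamma,\delta\in(0,1)$ and assume that $n$ is large in terms of all constants. Hidden constants in space bounds may depend on $\gamma$ and $\delta$.

\section{$O(1)$ Round Exact Triangle Counting Below $m\alpha$ Total Space}

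After orienting the graph, we count triangles by intersecting the out-neighborhoods of the endpoints of each edge. We split the vertices into buckets so that most of each intersection becomes a list of short inner products, one per bucket. We then compute these inner products at an amortized cost far below their length.

We use the following standard primitives on $n^{O(1)}$ records of $O(1)$ words. They reduce to sorting and prefix sums. Each runs deterministically in $O(1/\delta)$ rounds with $O(n^\delta)$ space per machine and total space linear in its input and output~\cite{Goo99,GSZ11,BELMR20}.
\begin{enumerate}
\item \textsc{MPC-Sort} sorts records and numbers those that have the same key.
\item \textsc{MPC-Sum} adds up the values that have the same key.
\item \textsc{MPC-Copy} replaces each record by a prescribed number of numbered copies.
\item \textsc{MPC-Lookup} attaches to each record the entry of a table with the same key, if one exists.
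\end{enumerate}
A task has \defn{cost} $O(X)$ if it can be done in total space $O(X+n^\delta)$ with local computation and a constant number of calls to these primitives.

The next lemma is our main technical result. We prove it in Appendix~\ref{app:ip}.

\begin{lemma}[Batched Inner Products]\label{lem:ip}
For every constant $\sigma\in(0,1)$ there is a constant $\zeta\in(0,\sigma/25]$ with the following property. Let $1\le N\le n$, $n^\sigma\le H\le n$ and $C\le n^{25\zeta}$. Suppose we are given vectors $x_{u,i},y_{u,i}\in\ZZ_{\ge0}^C$ for $u\in[N]$ and $i\in[H]$, with $O(log\, n)$-bit entries. Suppose we are also given $Q\le n^2$ query pairs $(u,w)$, and that $\langle x_{u,i},y_{w,i}\rangle\le n^{25\zeta}$ for every query pair and every $i$.
\begin{enumerate}
\item[(a)] All $QH$ of these inner products can be computed at cost $O(NHn^\sigma+QHn^\zeta)$. The number of primitive calls depends only on $\sigma$.
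\item[(b)] If $\sigma\le\delta$, then any $P$ distinct partial sums $\sum_{c=c_1}^{c_2}x_{u,i}[c]\,y_{w,i}[c]$, each for a query pair $(u,w)$, can be computed at cost $O(NHn^\sigma+QHn^\zeta+P)$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:count} uses this lemma with a constant $\sigma\in(0,\gamma/2]$. Let $\zeta$ be the constant that the lemma gives, and fix primes
\[
g\in[n^\zeta,2n^\zeta]\qquad\text{and}\qquad F\in[g^{10},2g^{10}].
\]
Put $D=\lceil1/\zeta\rceil+1$, so that $g^D>2n$. For $z\in V$, let $P_z$ be the polynomial of degree less than $D$ whose coefficients are the base-$g$ digits of $z$. If $z\ne z'$, then $P_z$ and $P_{z'}$ agree at fewer than $D$ points, both over $\F_g$ and over $\F_F$.

\begin{algorithm}[ht]
\caption{Exact Triangle Counting by Batched Inner Products}\label{alg:count}
\begin{algorithmic}[1]
\Require Graph $G=(V,E)$ with arboricity $\alpha\ge n^\gamma$.
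\Ensure The number of triangles in $G$.
\State Find a bound $d$ and an acyclic orientation whose out-neighborhoods $S_u$ have size at most $d$.\label{l:orient}
\State Let $H$ be the power of $g$ with $d/g^3<H\le d/g^2$. Partition $V$ into $H$ buckets.\label{l:bucket}
\State Split each $S_u$ into a core $S'_u$ and a remainder $S''_u$.\label{l:split}
\For{each edge $u\to w$}
  \State List $S''_u\cap S_w$ and $S'_u\cap S''_w$ by looking up each element of $S''_u$ and $S''_w$.\label{l:direct}
\EndFor
\State Let $T_0$ be the total number of elements listed.
\For{each $u$ with $S'_u\neq\emptyset$ and each bucket $i$}
  \State Set $x_{u,i}=y_{u,i}=\phi_1(S'_{u,i})$, where $S'_{u,i}$ is the part of $S'_u$ in bucket $i$.\label{l:finger}
\EndFor
\State Compute $\langle x_{u,i},y_{w,i}\rangle$ for all $i$ and all edges $u\to w$ with two nonempty cores.\label{l:ip}
\State Return $T_0+\sum\lfloor\langle x_{u,i},y_{w,i}\rangle/F\rfloor$, summed over the inner products of Line~\ref{l:ip}.
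\end{algorithmic}
\end{algorithm}

We now go through the steps. Line~\ref{l:orient} uses the peeling procedure of~\cite{BE10}. A constant number of phases is enough because we can afford a small polynomial loss in the out-degree.

\begin{lemma}\label{lem:orient}
At cost $O(m)$ we can find $d$ with $\alpha\le d=O(\alpha n^{\zeta/2})$ and an acyclic orientation with all out-degrees at most $d$.
\end{lemma}

\begin{proof}
Let $B=\lceil n^{\zeta/4}\rceil$. Try the $O(1)$ values $d=B,B^2,\dots$, up to the first one that is at least $n$. For each value run $\lceil4/\zeta\rceil+1$ phases, where a phase removes every vertex with at most $d$ remaining neighbors. Keep the smallest $d$ for which all vertices are removed. The last value always succeeds.

Any $n'$ vertices span at most $\alpha n'$ edges, so at most $2\alpha n'/d$ of them survive a phase. Thus every value $d\ge2\alpha B$ succeeds, and the chosen value is at most $2\alpha B^2$. Order the vertices by removal phase and then by name, and direct each edge to its later endpoint. All out-degrees are at most $d$. For each $j\le d$, the $j$th outgoing edges of all vertices form a forest, so $\alpha\le d$.
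\end{proof}

In particular $d\ge n^\gamma$, and so $n^\sigma\le H\le n$. In Line~\ref{l:split}, the \defn{core} $S'_u$ is empty if $|S_u|\le d/g$. Otherwise it consists of the elements of $S_u$ whose bucket contains at most $g^4$ elements of $S_u$. The \defn{remainder} is $S''_u=S_u\setminus S'_u$. We choose the buckets in Line~\ref{l:bucket} so that the remainders are small on average.

\begin{lemma}\label{lem:bucket}
At cost $O(mg)$ we can find a partition into $H$ buckets with $\sum_u\deg(u)|S''_u|=O(md/g)$.
\end{lemma}

\begin{proof}
Write $H=g^j$, where $j\le1/\zeta$. The bucket of $z$ is $(P_z(a_1),\dots,P_z(a_j))\in\F_g^j$, for points $a_1,\dots,a_j\in\F_g$ chosen one at a time. Define
\[
\Psi_i=\sum_u\deg(u)\cdot\bigl|\{(z,z')\in S_u^2: z\ne z'\text{ and }P_z,P_{z'}\text{ agree at }a_1,\dots,a_i\}\bigr|.
\]
Then $\Psi_0\le2md^2$, and the average of $\Psi_{i+1}$ over the choices of $a_{i+1}$ is at most $(D/g)\Psi_i$. The value $\Psi_{i+1}$ is determined by the sizes of the classes into which the sets $S_u$ are split. We can therefore evaluate all $g$ choices at cost $O(mg)$ and keep the best. This gives $\Psi_j\le2md^2D^j/H=O(mdg^3)$.

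If $|S_u|>d/g$, each element of $S''_u$ shares its bucket with at least $g^4$ other elements of $S_u$. Hence $\sum_u\deg(u)|S''_u|\le2md/g+\Psi_j/g^4=O(md/g)$.
\end{proof}

Line~\ref{l:finger} turns small sets into short vectors. For $A\subseteq V$ and a weight function $f:V\to\{0,\dots,g-1\}$, define the \defn{fingerprint} $\phi_f(A)$, indexed by $(a,v)\in\F_F^2$, by
\[
\phi_f(A)[a,v]=\sum_{z\in A:\ P_z(a)=v}f(z).
\]
We write $\phi_1$ when all weights are $1$. Fingerprints of different vertices overlap, but rounding removes the error.

\begin{lemma}\label{lem:finger}
If $|A|,|A'|\le g^4$, then $\langle\phi_f(A),\phi_1(A')\rangle\le Fg^9$ and
\[
\bigl\lfloor\langle\phi_f(A),\phi_1(A')\rangle/F\bigr\rfloor=\sum_{z\in A\cap A'}f(z).
\]
\end{lemma}

\begin{proof}
Each of the at most $g^8$ pairs $(z,z')\in A\times A'$ contributes $f(z)$ times the number of points of $\F_F$ where $P_z$ and $P_{z'}$ agree. This gives the upper bound. A pair with $z=z'$ contributes exactly $Ff(z)$. The other pairs together contribute a nonnegative amount smaller than $Dg^9\le F$.
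\end{proof}

We can now bound the resources of the whole algorithm.

\begin{theorem}\label{thm:count}
For every constant $\gamma>0$ there is a constant $\eps>0$ such that the following holds for every constant $\delta>0$. On graphs of arboricity $\alpha\ge n^\gamma$, Algorithm~\ref{alg:count} deterministically returns the exact number of triangles in $O(1/\delta)$ MPC rounds, with $O(n^\delta)$ space per machine and $O(m\alpha/n^\eps)\le O(m\alpha^{1-\eps})$ total space. The constant in the round bound depends only on $\gamma$.
\end{theorem}

\begin{proof}
We begin with correctness. The orientation is acyclic, so every triangle has a unique labeling with $u\to w$, $u\to z$ and $w\to z$. Thus $T=\sum_{u\to w}|S_u\cap S_w|$. The set $S_u\cap S_w$ is the disjoint union of $S''_u\cap S_w$, of $S'_u\cap S''_w$, and of the sets $S'_{u,i}\cap S'_{w,i}$ over all buckets $i$. The first two parts are counted by $T_0$. By Lemma~\ref{lem:finger}, the rounded inner products count the others.

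For the resources, take $\sigma=\gamma/2$. By Lemmas~\ref{lem:orient} and~\ref{lem:bucket}, Lines~\ref{l:orient}--\ref{l:direct} cost $O(mg+md/g)$. Since $\sum_u|S_u|=m$, the number $N$ of nonempty cores is at most $mg/d$, so $NH\le m$. If $N=0$ there is nothing more to do. The fingerprints have length $C=F^2\le n^{25\zeta}$, and their inner products are at most $Fg^9\le n^{25\zeta}$. Building them costs $O((m+NH)C)=O(mn^\sigma)$. By Lemma~\ref{lem:ip}(a) with $Q\le m$, Line~\ref{l:ip} costs
\[
O(NHn^\sigma+mHn^\zeta)=O(mn^\sigma+md/g).
\]
As $d\ge n^\gamma$, both $g$ and $n^\sigma$ are $O(d/g)$. The total space is therefore $O(md/g)=O(m\alpha/n^{\zeta/2})$, and we set $\eps=\zeta/2$. The number of primitive calls depends only on $\gamma$, which gives the round bound.
\end{proof}

The analysis uses the assumption on $\alpha$ only through $d\ge n^\gamma$. On an arbitrary graph we can compute $d$ and run the algorithm of~\cite{LS24} when $d<n^\gamma$. The total space then never exceeds $O(m\alpha)$.

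\subsection{Listing the Triangles}

The counts tell us how many triangles each edge has in each bucket. We recover these triangles from the same number of power sums, and Lemma~\ref{lem:ip}(b) supplies each power sum in constant extra space.

\begin{theorem}\label{thm:list}
For all constants $\gamma,\delta>0$ there is a constant $\eps>0$ such that, on graphs of arboricity $\alpha\ge n^\gamma$, all $T$ triangles can be listed deterministically in $O(1)$ MPC rounds, with $O(n^\delta)$ space per machine and $O(m\alpha/n^\eps+T)$ total space. The number of rounds depends on $\gamma$ and $\delta$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:count} with $\sigma=\min(\gamma/2,\delta)$, and put $\eps=\zeta/2$. The analysis above applies unchanged, and Line~\ref{l:direct} already lists the triangles that it counts. It remains to list each set $Y=S'_{u,i}\cap S'_{w,i}$, whose size $|Y|\le g^4$ is now known.

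Fix a prime $\pi\in(n,2n]$. For $j\in[g^4]$ and $l\in[D]$, let $f_{j,l}(z)$ be the $l$th base-$g$ digit of $z^j\bmod\pi$. Let $x_{u,i}$ be the concatenation of the $Dg^4$ vectors $\phi_{f_{j,l}}(S'_{u,i})$, and let $y_{u,i}$ consist of $Dg^4$ copies of $\phi_1(S'_{u,i})$. These vectors have length $O(g^{24})$ and inner products $O(g^{23})$. Both are at most $n^{25\zeta}$, so Lemma~\ref{lem:ip} applies, and building the vectors again costs $O(mn^\sigma)$.

For each $Y$, each $j\le|Y|$ and each $l$, request the partial sum over segment $(j,l)$. There are at most $DT$ requests, so Lemma~\ref{lem:ip}(b) answers them at cost $O(md/g+T)$. By Lemma~\ref{lem:finger}, the answers give $\sum_{z\in Y}f_{j,l}(z)$, and hence $\sum_{z\in Y}z^j\bmod\pi$ for all $j\le|Y|$. The $D|Y|=O(n^\delta)$ answers for one set fit on one machine. Since $|Y|<\pi$, that machine can use Newton's identities to compute $\prod_{z\in Y}(X-z)$ over $\F_\pi$. The roots are the elements of $Y$, and it outputs $\{u,w,z\}$ for each of them.
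\end{proof}

\section{Open Questions}

Our exponent $\eps$ tends to zero quickly with $\gamma$. Is there an absolute constant $\eps>0$ for which $O(m\alpha^{1-\eps})$ total space suffices for counting at every arboricity, in $O(1)$ rounds with sublinear space per machine? It would also be interesting to make the exponent in Theorem~\ref{thm:list} independent of $\delta$, and to find an encoding whose savings are visible on graphs of realistic size.

\appendix
\section{Proof of Lemma~\ref{lem:ip}}\label{app:ip}

We name the indices $u\in[N]$ by codewords in a vector space with slightly more than $N$ points. A query $(u,w)$ visits the points $u+tw$, where $t$ ranges over a parameter set that also indexes a group of the rows $i\in[H]$. We build one table that, along these points, equals the data of $u$ up to an error term. A second table equals the data of $w$ up to an error term. The products of the two tables are computed once for all queries. The error terms lie in fixed spaces of small dimension, so each query can find and remove them cheaply.

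\subsection{Two Linear Algebra Routines}

Numbers in this subsection are integers of $O(\log n)$ bits. The first routine is Yates's algorithm~\cite{Yat37}, run in a constant number of stages.

\begin{lemma}\label{lem:kron}
Fix constants $\rho\ge2$ and $\xi>0$. Let $A_1,\dots,A_j$, with $j=O(\log n)$, be locally computable integer matrices with at most $\rho$ rows and columns and entries of size $O(1)$. Applying $A_1\otimes\dots\otimes A_j$ to a vector costs $O(\rho^jn^\xi)$. Polynomially many instances can be run together at the sum of their costs.
\end{lemma}

\begin{proof}
Pad the matrices to size $\rho\times\rho$. Split them into $O(1)$ groups of at most $\xi\log_\rho n$ factors, and apply one group at a time. In one stage, each of the $\rho^j$ entries contributes to at most $n^\xi$ new entries. We copy the entry, multiply each copy by its coefficient, and sum by destination. Different instances use different keys.
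\end{proof}

The second routine uses a theorem of Lotti and Romani~\cite{LR83}: $\omega(1,1,k)-(k+1)\to0$ as $k\to\infty$. Here $\omega(1,1,k)$ is the infimum of all $w$ such that multiplying an $h\times h$ matrix by an $h\times h^k$ matrix has bilinear rank $O(h^w)$ over $\mathbb Q$.

\begin{lemma}\label{lem:shared}
For every constant $\nu\in(0,1)$ there is a constant $K$, depending only on $\nu$, with the following property. Let $M=n^{\Theta(1)}$. Given $n_{\rm mat}$ matrices of size $M\times M$ and $n_{\rm vec}$ vectors, each labeled by one of the matrices, we can multiply every vector by its matrix at cost $O(n_{\rm vec}M^{1+\nu}+n_{\rm mat}M^K)$.
\end{lemma}

\begin{proof}
By the theorem above, there are integer constants $k$ and $h\ge2$ such that the $h\times h$ by $h\times h^k$ product has rank at most $\rho=\lfloor h^{k+1+\nu/2}\rfloor$. Clearing denominators gives an integer $\Delta\ne0$ and integer matrices $U_1,U_2,U_3$, each with at most $\rho$ rows and columns, such that
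\[
\Delta\cdot\operatorname{vec}(AB)=U_3\bigl((U_1\operatorname{vec}A)\odot(U_2\operatorname{vec}B)\bigr).
\]
Here $\operatorname{vec}$ lists the entries of a matrix and $\odot$ is the entrywise product.

Pad $M$ to a power $h^j$. After reindexing, the same identity with $\Delta^j$ and the $j$th Kronecker powers of $U_1,U_2,U_3$ multiplies an $M\times M$ matrix by $M^k$ vectors. All intermediate numbers have $O(\log n)$ bits. By Lemma~\ref{lem:kron}, one such product costs $O(\rho^jM^{\nu/2})=O(M^{k+1+\nu})$. Group the vectors by label into at most $n_{\rm vec}/M^k+n_{\rm mat}$ batches of $M^k$ vectors, padding with zeros, and give each batch a copy of its matrix. The bound follows with $K=k+2$.
\end{proof}

\subsection{Parameters}

We choose constants in the following order. All of them depend only on $\sigma$.
\begin{itemize}
\item Let $L=\max(24,\lceil15/\sigma\rceil)$ and $\theta=1/L$.
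\item Let $b$ be a power of two with $b^\theta\ge4L^2$, and let $p$ be a prime in $(2L^2b,4L^2b]$. Put $a=L(b-1)$. Then $p\le b^{1+\theta}$ and $a/(p-1)\le\theta/2$.
\item Let $\lambda=\theta^2/(8p^2\ln p)$ and $\nu=\lambda/26$. Let $K$ be given by Lemma~\ref{lem:shared} for this $\nu$.
\item Let $\tau=\theta/\max(K,2L)$ and $\zeta=\tau\nu$. Note that $\zeta\le\sigma/25$.
\end{itemize}
Let $s$ be the least multiple of $L$ with $M:=(p-1)^s\ge n^\tau$. Then $M=\Theta(n^\tau)$ and $p^{Ls}\le M^{2L}$, so
\begin{equation}\label{eq:M}
M^\nu=O(n^\zeta),\qquad C\le n^{25\zeta}\le M^\lambda/3,\qquad M^3,\ M^K,\ p^{Ls}=O(n^\theta).
\end{equation}
We compute in the ring $R=\ZZ/p^e\ZZ$, where $e=\lfloor\theta s/(2p)\rfloor$. Since $p^e\ge M^{\theta/(2p)}/p>n^{25\zeta}$, every requested inner product or partial sum is determined by its value in $R$. The two routines above apply to $R$ by computing with integer representatives and then reducing.

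Let $r=\kappa s$ be the least positive multiple of $s$ with $b^{L(1-4\theta)r}\ge N$. Then $\kappa=O(1)$, and $\mu:=\theta r$ is an integer. We divide the positions $[r]$ into $\kappa$ \defn{blocks} of length $s$, and write $t^{(\beta)}$ for block $\beta$ of a tuple $t$. Define
\[
\Omega_0=\{1,\dots,p-1\}^s,\qquad\Omega=\Omega_0^\kappa,\qquad q=|\Omega|,\qquad Z=(\F_p^L)^r.
\]
For $t\in\Omega$ and $w\in Z$, write $tw=(t_1w_1,\dots,t_rw_r)\in Z$. The minimality of $r$ and the bound $\theta\le1/24$ give $p^{L(r-s)}\le N^{(1+\theta)/(1-4\theta)}\le N^{1+6\theta}$. Hence
\begin{equation}\label{eq:Z}
|Z|=O(Nn^{7\theta}),\qquad 2^r\le q\le|Z|^\theta=O(n^{2\theta}).
\end{equation}

Let $\Sigma=\{0,\dots,b-1\}^L\subseteq\F_p^L$. We identify $[N]$ with a set $\cU\subseteq\Sigma^r$ in which any two words differ in at least $3\mu$ of the $r$ positions. Such a set exists by the Gilbert--Varshamov argument. Identify $\Sigma$ as a set with the field of size $b^L$, and take a maximal linear code of distance at least $3\mu$. Every word is within distance less than $3\mu$ of this code, so the code has at least $|\Sigma|^r/(2^r|\Sigma|^{3\mu})\ge|\Sigma|^{(1-4\theta)r}\ge N$ words. Each machine can find the same basis by greedy search in polylogarithmic space, and so can compute the word of any index.

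\subsection{The Encoding}

The monomials $t^k=\prod_jt_j^{k_j}$ with $k\in\{0,\dots,p-2\}^r$ form a basis of the functions $\Omega\to R$. This holds because the Vandermonde matrix on $1,\dots,p-1$ is invertible modulo $p$, and hence over $R$. Write $|k|$ for the sum of the entries of $k$.

Call position $j$ \defn{high} in $k$ if $k_j>p-2-a$. A block of $k$ is \defn{typical} if it has at most $\theta s$ high positions and its sum differs from $s(p-2)/2$ by less than $\theta s/4$. In a uniformly random block, each position is high with probability at most $\theta/2$. By Hoeffding's inequality, the number of atypical blocks in $\{0,\dots,p-2\}^s$ is at most
\begin{equation}\label{eq:atyp}
M\bigl(\exp(-\theta^2s/2)+2\exp(-\theta^2s/(8p^2))\bigr)\le3M^{1-\lambda}.
\end{equation}
Call $k$ typical if all its blocks are typical. A typical $k$ has at most $\mu$ high positions and satisfies $\bigl||k|-r(p-2)/2\bigr|<\mu/4$. Let $J$ be the $R$-span of the monomials $t^k$ with $k$ atypical. Our error terms will lie in $J$.

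For $v\in\Sigma$, let $h_v:\F_p^L\to\F_p$ be the product of univariate Lagrange polynomials that is $1$ at $v$ and $0$ on the rest of $\Sigma$. It has total degree $a$. We regard its values as integers in $\{0,\dots,p-1\}$. For $v\in\cU$ and typical $k$, let $\Lambda(k)$ be the set of positions that are not high, and define for $z\in Z$
\begin{equation}\label{eq:G}
G_{v,k}(z)=\sum_{\substack{W\subseteq\Lambda(k)\\|W|<\mu}}\ \prod_{j\in W}\bigl(1-h_{v_j}(z_j)\bigr)\prod_{j\in\Lambda(k)\setminus W}h_{v_j}(z_j).
\end{equation}
Given functions $x_v:\Omega\to R$ for $v\in\cU$, expand $x_v(t)=\sum_k\tilde x_{v,k}t^k$. Their \defn{encoding} is the table
\begin{equation}\label{eq:enc}
\Enc(x)(t,z)=\sum_{v\in\cU}\ \sum_{k\text{ typical}}\tilde x_{v,k}\,t^k\,G_{v,k}(z),\qquad(t,z)\in\Omega\times Z.
\end{equation}

\begin{lemma}\label{lem:enc}
For all $u\in\cU$ and $w\in Z$, the function $t\mapsto\Enc(x)(t,u+tw)-x_u(t)$ lies in $J$.
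\end{lemma}

\begin{proof}
The atypical monomials of $x_u$ lie in $J$. It is therefore enough to show, for each $v\in\cU$ and typical $k$, that
\begin{equation}\label{eq:goal}
t^k\bigl(G_{v,k}(u+tw)-\mathbf 1[v=u]\bigr)\in J.
\end{equation}
Substitute $z=u+tw$ in~\eqref{eq:G}. The factor at position $j$ becomes a function of $t_j$ alone, congruent modulo $p$ to a polynomial of degree at most $a$. Write it as $f_j(t_j)+p\,\psi_j(t_j)$, where $f_j$ is that polynomial with coefficients in $\{0,\dots,p-1\}$ and $\psi_j$ is integer valued. The constant term of $f_j$ is the value of the factor at $z_j=u_j$. Call the factor \emph{vanishing} if this constant term is $0$.

We claim that the expression in parentheses in~\eqref{eq:goal} is a signed sum of products over $\Lambda(k)$, each with at least $\mu$ vanishing factors.
\begin{itemize}
\item Suppose $v=u$. Summing the products in~\eqref{eq:G} over all $W\subseteq\Lambda(k)$ gives $1$. So $1-G_{u,k}$ is the sum over $|W|\ge\mu$, and every factor with $j\in W$ is vanishing.
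\item Suppose $v\ne u$. The two words differ in at least $3\mu$ positions, of which at least $2\mu$ lie in $\Lambda(k)$. For $|W|<\mu$, more than $\mu$ of these lie outside $W$. Their factors are vanishing because $h_{v_j}(u_j)=0$.
\end{itemize}

Fix one such product, multiply it by $t^k$, and expand by choosing $f_j$ or $p\psi_j$ at each position. A term that chooses $p\psi_j$ at $e$ or more positions is zero in $R$. Consider a term that does so at $e'<e$ positions.

At each of these $e'$ positions, $t_j^{k_j}\psi_j(t_j)$ is a combination of $1,t_j,\dots,t_j^{p-2}$, so the exponent drops by at most $p-2$. At every other position of $\Lambda(k)$, the exponents of $t_j^{k_j}f_j(t_j)$ lie between $k_j$ and $k_j+a\le p-2$, so they need no reduction. They exceed $k_j$ if the factor is vanishing. Positions outside $\Lambda(k)$ are unchanged. Hence every basis monomial $t^{k'}$ of the term satisfies
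\[
|k'|\ge|k|+(\mu-e')-(p-2)e'\ge|k|+\mu-pe\ge|k|+\mu/2>r(p-2)/2+\mu/4.
\]
Such a $k'$ is atypical, which proves~\eqref{eq:goal}.
\end{proof}

Next we show how to rebuild a function in $J$ from few of its values, working on one block at a time. For a matrix $\Pi\in R^{\Omega_0\times\Omega_0}$, let $\Pi_\beta$ be the operator that applies $\Pi$ to block $\beta$ of a function on $\Omega$, with the other blocks fixed. Write $t[\beta\gets t']$ for $t$ with block $\beta$ replaced by $t'$.

\begin{lemma}\label{lem:rebuild}
There are a set $I\subseteq\Omega_0$ with $|I|\le3M^{1-\lambda}$ and a matrix $\Pi\in R^{\Omega_0\times\Omega_0}$ such that every $f\in J$ satisfies
\[
f(t)=\sum_{\beta=1}^\kappa\ \sum_{t'\in I}\Pi[t^{(\beta)},t']\,f_\beta(t[\beta\gets t']),\qquad\text{where }f_\beta=(1-\Pi_1)\cdots(1-\Pi_{\beta-1})f.
\]
Membership in $I$ and the entries of $\Pi$ are computable in polylogarithmic space.
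\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix with entries $t^k$, with rows $t\in\Omega_0$ and one column for each atypical block $k$. Its columns are independent modulo $p$. Let $I$ be the lexicographically first set of rows for which the square submatrix $\Gamma_I$ is invertible modulo $p$, and hence over $R$. The bound on $|I|$ is~\eqref{eq:atyp}. Define $\Pi f=\Gamma\,\Gamma_I^{-1}(f|_I)$. Then $\Pi$ is zero outside the columns in $I$, and it fixes every monomial whose exponent is an atypical block.

The operators $\Pi_\beta$ commute, and each monomial spanning $J$ has an atypical block. So $\prod_\beta(1-\Pi_\beta)f=0$ for $f\in J$. Telescoping gives $f=\sum_\beta\Pi_\beta f_\beta$, which is the stated formula.

Finally, $I$ is determined by ranks over $\F_p$, and $\Gamma_I^{-1}$ by determinants and Cramer's rule. Ranks and determinants of matrices of size $n^{O(1)}$ have uniform circuits of polylogarithmic depth~\cite{Mul87,Ber84}. They can therefore be computed in polylogarithmic space, recomputing matrix entries when needed.
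\end{proof}

\subsection{Computing the Inner Products}

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
By~\eqref{eq:Z}, we have $q\le n^\sigma\le H$. Pad with zero vectors and divide the indices $i\in[H]$ into at most $2H/q$ groups of size $q$. We process all groups in parallel. For part~(a), it suffices to handle one group at cost
\begin{equation}\label{eq:target}
O(Nn^{15\theta}+QqM^\nu),
\end{equation}
because $15\theta\le\sigma$ and $M^\nu=O(n^\zeta)$. Identify the group with $\Omega$. For $c\in[C]$, write $x_u^c(t)=x_{u,t}[c]$ and $y_u^c(t)=y_{u,t}[c]$.

\medskip\noindent\emph{The identity.}
Let $\iota:\Omega\to\Omega$ invert each coordinate modulo $p$. Define two tables on $\Omega\times Z$ by
\[
X^c(t,z)=\Enc(x^c)(t,z),\qquad Y^c(t,z)=\Enc\bigl((y_v^c\circ\iota)_{v\in\cU}\bigr)\bigl(\iota(t),\iota(t)z\bigr).
\]
For a query $(u,w)$, define the error terms
\[
A^c(t)=X^c(t,u+tw)-x_u^c(t),\qquad B^c(t)=Y^c(t,u+tw)-y_w^c(t).
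\]
Lemma~\ref{lem:enc} gives $A^c\in J$. Since $\iota(t)(u+tw)=w+\iota(t)u$, the same lemma with $u$ and $w$ exchanged gives $B^c\circ\iota\in J$. So Lemma~\ref{lem:rebuild} applies to $A^c$. It also applies to $B^c$ once $I$ and $\Pi$ are replaced by their relabelings $I'$ and $\Pi'$ under coordinatewise inversion. Let $A^c_\beta$ and $B^c_\beta$ be the resulting functions. Expanding the definitions gives
\begin{equation}\label{eq:id}
x_u^c(t)\,y_w^c(t)=(X^cY^c)(t,u+tw)-y_w^c(t)A^c(t)-X^c(t,u+tw)B^c(t).
\end{equation}
We compute the sum over $c$ of each term on the right, for every query and every $t$.

\medskip\noindent\emph{Step 1: the shared tables.}
Fix $c$. The coefficients $\tilde x_{v,k}$ can be computed directly at cost $O(Nq^2)$. For each of the at most $q2^r\le q^2$ pairs $(k,W)$ in~\eqref{eq:G} and~\eqref{eq:enc}, extend the vector $(\tilde x_{v,k})_{v\in\cU}$ by zeros to $\Sigma^r$. The sum over $v$ applies a Kronecker product of $r$ matrices to this vector. The $j$th matrix has size $p^L\times b^L$, and its $(z_j,v_j)$ entry is $1-h_{v_j}(z_j)$, $h_{v_j}(z_j)$ or $1$, according to the role of position $j$. By Lemma~\ref{lem:kron}, this costs $O(|Z|n^\theta)$ per pair. We then make a copy of each result for each $t$, multiply by $t^k$, and sum. The tables $Y^c$ are built in the same way and then reindexed.

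By~\eqref{eq:M} and~\eqref{eq:Z}, all tables together cost $O(Cq^3|Z|n^\theta)=O(Nn^{15\theta})$. Within this bound we also tabulate $\sum_cX^cY^c$ on $\Omega\times Z$. The first term of~\eqref{eq:id} then takes $Qq$ lookups.

\medskip\noindent\emph{Step 2: reading the error terms.}
Let $\Omega^\beta=\{t\in\Omega:t^{(\beta)}\in I\}$. By~\eqref{eq:M}, we have $C|I|\le M$, and so $C|\Omega^\beta|\le q$. For each query and each $\beta$, we obtain $A^c(t)$ for all $c$ and all $t\in\Omega^\beta$ with $O(q)$ lookups.

The operators $1-\Pi_{\beta'}$ with $\beta'<\beta$ do not act on block $\beta$. We can therefore apply them to these restrictions, and we obtain $A^c_\beta$ on $\Omega^\beta$. Over all queries and all $c$, one such application multiplies at most $Qq/M$ vectors by the single $M\times M$ matrix $1-\Pi$. There are $O(\kappa^2)=O(1)$ applications. By Lemma~\ref{lem:shared}, they cost $O(QqM^\nu+M^K)$. We treat $B^c$ in the same way, using $I'$ and $\Pi'$.

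\medskip\noindent\emph{Step 3: the corrections.}
By Lemma~\ref{lem:rebuild},
\begin{align}
\sum_cy_w^c(t)A^c(t)&=\sum_\beta\ \sum_{t'\in I,\,c}\Bigl(y_w^c(t)\,\Pi[t^{(\beta)},t']\Bigr)A^c_\beta(t[\beta\gets t']),\label{eq:cA}\\
\sum_cX^c(t,u+tw)B^c(t)&=\sum_\beta\ \sum_{t'\in I',\,c}\Bigl(X^c(t,u+tw)\,\Pi'[t^{(\beta)},t']\Bigr)B^c_\beta(t[\beta\gets t']).\label{eq:cB}
\end{align}
Fix a query, a block $\beta$, and the blocks of $t$ other than $\beta$. As $t^{(\beta)}$ varies, each inner sum is a matrix--vector product. The matrix has the entries in large parentheses, with $M$ rows $t^{(\beta)}$ and $C|I|\le M$ columns $(t',c)$. The vector was computed in Step~2. In total there are $n_{\rm vec}=2\kappa Qq/M$ vectors.

The number of possible matrices does not grow with $Q$.
\begin{itemize}
\item A matrix in~\eqref{eq:cA} is determined by $\beta$, by $w$, and by $t$ outside block $\beta$. There are at most $\kappa Nq$ such labels.
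\item A matrix in~\eqref{eq:cB} is determined by $\beta$, by $t$ and $u+tw$ outside block $\beta$, and by $u^{(\beta)}$ and $w^{(\beta)}$. There are at most $\kappa q|Z|p^{2Ls}$ such labels.
\end{itemize}
So $n_{\rm mat}=O(Nn^{11\theta})$. We build the matrix for every label by lookups, at cost $O(n_{\rm mat}M^2)$. Lemma~\ref{lem:shared} then computes all the products at cost
\[
O(n_{\rm vec}M^{1+\nu}+n_{\rm mat}M^K)=O(QqM^\nu+Nn^{12\theta}).
\]
Summing over $\beta$ and using~\eqref{eq:id} gives every inner product in $R$, and hence as an integer. This proves~\eqref{eq:target}. The number of primitive calls depends only on the constants chosen from $\sigma$, so part~(a) follows.

\medskip\noindent\emph{Partial sums.}
For part~(b), suppose that $P'$ of the requests concern the current group. Equation~\eqref{eq:id} holds for each $c$, and~\eqref{eq:cA} and~\eqref{eq:cB} remain true when $c$ is restricted to an interval. In Step~1 we tabulate $\sum_{c=c_1}^{c_2}X^cY^c$ for all intervals, at cost $O(q|Z|C^3)=O(Nn^{10\theta})$. Step~2 is unchanged, and we build the same matrices as in Step~3. A request now needs one table lookup and $2\kappa$ subrequests. Each subrequest multiplies part of one matrix row by one of the $n_{\rm vec}$ vectors.

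We answer the subrequests locally. A \emph{job} consists of a copy of one vector and at most $M$ subrequests for it. All subrequests fit in at most $n_{\rm vec}+2\kappa P'/M$ jobs. A \emph{packet} consists of a copy of one matrix and at most $M$ jobs that use it. All jobs fit in at most $n_{\rm mat}+n_{\rm vec}/M+2\kappa P'/M^2$ packets, which we form by sorting and lookups.

A packet has $O(M^2)$ words. Since $M^2=O(n^\theta)$ and $\theta\le\sigma\le\delta$, it fits on one machine, which answers all of its subrequests. The packets occupy $O(n_{\rm mat}M^2+Qq+P')$ words in total. The group therefore costs~\eqref{eq:target} plus $O(P')$, and summing over the groups proves part~(b).
\end{proof}

\end{document}
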